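# When Raw Edges Conflict: A Sharp Threshold for Model Sharing across Graph Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph foundation models use one network for many graph domains. Tong et al. recently argued that propagation along raw edges puts these domains in conflict, and they proved a conflict for two linear aggregation steps followed by an affine decoder. However, a nonlinear network may recognize its domain from the neighborhood it reads, so the conflict could be an artifact of the architecture. We determine when it is not.

We study sparse contextual stochastic block models with any number of balanced classes, weak attributes, mean degree $d$, and largest nontrivial mixing eigenvalue $\lambda$ in absolute value. Under a mild nondegeneracy condition, one shared predictor asymptotically matches the Bayes-optimal specialists at every depth **if and only if $d\lambda^4\le1$**. Above this threshold every architecture pays a constant cost at some depth. The cost can approach the whole gap between perfect prediction and chance.

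The same threshold governs transfer to an unseen domain whose $p$-dimensional attributes, of strength $s$, lie in an unknown basis. For $d\lambda^4\ne1$ and any depth $L$ with $s(d\lambda^2)^L\ge1$, beating chance takes on the order of $1+p/(s^2\max\{d,d^2\lambda^4\}^L)$ labeled neighborhoods. Finally, we find the exact edge-deletion rate at which the conflict disappears, and we show that averaging over similarity-based contexts removes it.

**Keywords:** Graph Foundation Models, Model Sharing, Few-Shot Transfer, Stochastic Block Models

## 1 Introduction

An edge means different things in a citation network, a product catalogue, and a web graph. In one domain it joins nodes of the same class, and in another it joins nodes of different classes. A graph foundation model (GFM) must serve all such domains with one set of parameters [2]. Whether it can do so as well as separately trained models is a basic question for the field.

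Existing methods handle the differences with domain tokens [3] or mixtures of propagation operators [4]. Tong et al. [1] take a stronger position. They observe that deleting most source edges improves transfer, identify the raw graph structure as a source of conflict, and propose ReCoG, which propagates over similarity-based contexts. Their Proposition 1 computes the cost of sharing an affine decoder after linear aggregation, and they bound the correction that a nonlinear encoder would have to supply. Their analysis leaves open whether any encoder can supply it.

Settling this question involves two difficulties. A lower bound must hold for every function of a node's neighborhood, including functions that first infer the domain and then run the appropriate specialist. An upper bound must match the Bayes-optimal specialist, whose performance has no closed form.

We resolve both by comparing two depths. Let $s$ be the signal-to-noise ratio of one node's attributes. A specialist begins to predict the label when $s(d\lambda^2)^L\approx1$. The domain shows itself in attribute correlations across the roughly $d^L$ edges of the neighborhood, and these become visible when $s^2d^L\approx1$. If $d\lambda^4<1$, the domain is revealed before it is needed. If $d\lambda^4>1$, the edge correlations arrive too late, and we prove that no other statistic closes the gap.

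This paper makes three contributions.

- We prove that $d\lambda^4=1$ is the exact threshold for conflict between domains, with no restriction on architecture, width, or training. The result includes the critical case (Theorem 1).
- We determine the label complexity of few-shot transfer up to constant factors on both sides of the threshold (Theorem 2).
- We give the exact effect of edge deletion on the conflict (Corollary 1), and we show that a mean over relative contexts matches all specialists at once (Theorem 3).

## 2 Related Work

**Theory of graph foundation models.** Mao et al. [5] study performance disparities between homophilous and heterophilous nodes. Zhu et al. [6] analyze how the representations of a fixed backbone change between domains, and Gutteridge et al. [7] show that fixed backbones fail on tasks beyond their range. Tichelman et al. [8] show that sharing across *tasks* under one graph prior has no Bayes-level cost. The closest result is the decoder bound of Tong et al. [1]. We compare optimal shared and specialized predictors of equal depth, so neither limited capacity nor limited range explains the gap.

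**Inference on sparse graphs and trees.** The contextual stochastic block model was formulated by Deshpande et al. [9]. On its limiting tree, the Kesten–Stigum threshold $d\lambda^2=1$ governs reconstruction from level sums [10, 11] and from very noisy observations [12]. Baranwal et al. [13] derive message-passing classifiers for this model, and Baranwal [14] shows that the same threshold decides the value of depth. These analyses assume known parameters, which can be estimated from the whole graph in the detectable two-class case [15]. We ask what it costs to infer them from the same neighborhood that is used for prediction.

**Mixtures and context-based estimation.** Mean estimation in Gaussian mixtures has been studied for Markov-chain labels [17, 18] and for Ising labels on dense graphs [19]. Our lower bounds use the second-moment method [20] and the standard passage from cumulative to one-step divergence [21]. Lemma 2 is a quantitative form of the phenomenon found by Janson and Mossel [12]. Averaging over similar contexts is the idea behind nearest-neighbor regression [22] and universal denoising [23]. We use these tools to locate the threshold for model sharing.

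## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line. They may depend on the number of classes, the mean degree, and the mixing matrices, but never on $s,L,p,K$.

**Graphs and domains.** Fix $q\ge2$ classes and put $r=q-1$. Encode the classes by $e_1,\dots,e_q\in\mathbb R^r$ with $\langle e_\alpha,e_\beta\rangle=q\mathbf 1[\alpha=\beta]-1$. A uniform label $y$ satisfies $\mathbb Ey=0$, $\mathbb Eyy^\top=I$, and $|y|^2=r$.

A domain has a symmetric stochastic mixing matrix $P$. We write $P_{\alpha\beta}=(1+e_\alpha^\top Be_\beta)/q$, where $B$ is symmetric and carries the nontrivial eigenvalues of $P$. In the planted partition model, $B$ is the identity times the adjusted homophily [24].

The $n$ nodes receive independent uniform labels. Nodes of classes $\alpha,\beta$ are joined independently with probability $qdP_{\alpha\beta}/n$. The attributes are
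$$x_v=\sqrt s\,Uy_v+\xi_v\in\mathbb R^p,$$
where $0<s\le1$, $U^\top U=I_r$, and the $\xi_v$ are independent standard Gaussian vectors.

**Neighborhoods.** As $n\to\infty$, the depth-$L$ neighborhoods of finitely many random nodes converge in total variation to independent copies of the following model [15, 16], in which we work. The tree $T=T_L$ consists of the first $L$ generations of a Galton–Watson tree with Poisson$(d)$ offspring and root $o$. The root label is uniform, and labels pass to children through $P$. Thus $\mathbb E[y_v\mid y_{\mathrm{parent}(v)}]=By_{\mathrm{parent}(v)}$.

Let $|v|$ be the depth of $v$ and $Z_h$ the size of generation $h$. For $0\le i\le h$,
$$\mathbb E\,\#\{(v,w):|v|=|w|=h,\ \operatorname{dist}(v,w)=2i\}=d^{h+i}.\tag{1}$$
For $d>1$ this gives $\mathbb EZ_h^2\le d^{2h+1}/(d-1)$. Moreover, $Z_h/d^h$ converges almost surely to a limit $W$ that is positive on survival [25].

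**Predictors and gain.** A depth-$L$ predictor is any measurable function $f$ of the attributed tree $T_L$. This covers $L$-layer message-passing networks of every width. Its *gain* is
$$\Gamma(f)=1-\mathbb E|y_o-f|^2/r.$$
The gain measures both label prediction and reconstruction of the clean attribute $\sqrt sUy_o$. It is $0$ at chance and $1$ for perfect prediction. If the optimal gain is $\Gamma$, Cauchy–Schwarz bounds every classifier's accuracy by $1/q+\sqrt\Gamma$.

The *specialist* of a domain is the posterior mean of $y_o$, which belief propagation computes. Its gain $\Gamma_B(L,s)$ does not depend on $U$ or $p$.

**Multi-domain sharing.** Take $M\ge2$ distinct domains $B_1,\dots,B_M$ with common $d$ and $s$, with $p=r$, and with $U=I$. The attributes have the same law in all domains, so only the meaning of an edge differs. The *cost of sharing* is
$$\Delta(L,s)=\inf_f\frac1M\sum_{m=1}^M\bigl[\Gamma_{B_m}(L,s)-\Gamma^{(m)}(f)\bigr],$$
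where $\Gamma^{(m)}$ is the gain in domain $m$. Replacing the average by a maximum changes the cost by a factor of at most $M$.

Put $\lambda=\max_m\|B_m\|$ and $J_m=\lim_{j\to\infty}(B_m/\lambda)^{2j+1}$. The family is *separated* if its nonzero $J_m$ are pairwise distinct. Every family of distinct planted partition models is separated. So is every family in which a single domain attains $\lambda$.

**Few-shot transfer.** A *learner* receives the depth-$L$ neighborhoods of $K\ge1$ random labeled nodes and of one query node in a target domain $(B,U)$. It predicts the query label, and its gain is averaged over the sample. In this setting $\lambda=\|B\|$. The learner may be pre-trained on any data independent of $U$. The definition covers probing, prompt tuning, and fine-tuning on the support set. It excludes statistics of the whole target graph.

## 4 Method

Three constructions give our upper bounds. The first routes among specialists, the second adapts to an unseen domain, and the third replaces raw neighborhoods by relative contexts.

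### 4.1 Shared Prediction with Local Routing

Let $\mathcal P_j$ be the set of pairs $(v,w)$ with $|v|=L$, $|w|=L-1$, and distance $2j+1$. We estimate $B^{2j+1}$ and $J$ by
$$R_j=\frac1{s|\mathcal P_j|}\sum_{(v,w)\in\mathcal P_j}x_vx_w^\top,\qquad \widehat J_t=\frac1t\sum_{j=0}^{t-1}\lambda^{-(2j+1)}R_j.$$
The *edge router* runs the specialist whose $B_m$ is nearest to $R_0$. The *path router* finds a $J_m$ nearest to $\widehat J_t$. It runs specialist $m$ if $J_m\ne0$ and outputs $0$ otherwise. Both routers output $0$ if a required set is empty.

### 4.2 Downstream Adaptation from Few Labels

Algorithm 1 uses the unlabeled nodes inside the support neighborhoods to find the attribute subspace. It then uses the labels to select a propagation rule. It does not need to know $B$, $U$, or $s$.

> **Algorithm 1: Few-shot adaptation with tolerance $\varepsilon$**
>
> 1. Split the support set in half. Stack all depth-$L$ attributes of the first half as the rows of $X$.
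> 2. Let $\widehat U$ hold the top $r$ eigenvectors of $X^\top X$. Replace each remaining attribute $x$ by $\widehat U^\top x$.
> 3. Put $\eta=c\varepsilon/\sum_{\ell\le L}d^\ell$. Form an entrywise $\eta$-net of pairs $(P',A')$, with $P'$ symmetric stochastic and $A'\in[-1,1]^{r\times r}$.
> 4. For each pair, form the specialist for mixing matrix $P'$ and attributes $N(A'y,I)$. Return the one with the least squared error on the second half.

The simpler *prototype learner* encodes each neighborhood by $\bar x=d^{-L/2}\sum_{|v|=L}x_v$. For support nodes $1,\dots,K$ and query $0$, it outputs a fixed multiple of
$$g=\frac1K\sum_{i=1}^Ky_i\langle\bar x_i,\bar x_0\rangle.\tag{2}$$
When $d\lambda^4<1$, it first performs steps 1 and 2 and evaluates (2) on the second half.

### 4.3 Aggregation over Relative Contexts

The *summary* $\phi_t(i)$ is the isomorphism class of the depth-$L$ neighborhood of $i$ after two changes. We remove the attribute of $i$. We replace every other attribute coordinate by its cell among $(-\infty,-t)$, $[t,\infty)$, and the dyadic intervals of length $2^{-t}$ between them. All neighborhoods with more than $t$ nodes receive one common summary.

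The context $\mathcal C(i)$ contains the $k$ other nodes of the graph that rank highest under the similarity $\mathbf 1[\phi_t(j)=\phi_t(i)]$, with ties broken at random. The *context encoder* projects
$$\frac1{k\sqrt s}\sum_{j\in\mathcal C(i)}x_j\tag{3}$$
onto the convex hull of $e_1,\dots,e_q$. This is an idealized depth-$L$ version of the semantic contexts of [1], and it uses no mixing matrix.

## 5 Theoretical Analysis

We first expand the cost of sharing, then state the threshold and the results on transfer and contexts. Appendix A contains the proofs of the theorems.

**Shared prediction under different graph mixing.** Write $w\succeq v$ if $w$ is $v$ or a descendant of $v$, and define
$$\omega_v=\sum_{w\succeq v}\lambda^{2(|w|-|v|)},\qquad V(T)=\sum_{v\in T}\omega_v^2.$$

**Lemma 1 (Two estimates).**

*(a) Let $y,y'$ be independent labelings of a fixed tree $T$ with mixing operators $B,B'$ of norm at most $\lambda$. Let $\Omega$ be the sum of $y_v^\top Ry'_v$ over any fixed set of nodes. For all real $t$,*
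$$\mathbb Ee^{t(\Omega-\mathbb E\Omega)}\le\exp\bigl(t^2r^2\|R\|^2V(T)/2\bigr).$$
*The same bound holds conditionally on the two root labels.*

*(b) Let $y$ be a uniform label, and let an observation $X$ have density $\ell_y$ with respect to a probability measure $Q$. Put $D=\mathbb E_y\ell_y$ and $N=\mathbb E_y[y\ell_y]$. With norms in $L^2(Q)$,*
$$\Bigl|\,\mathbb E\bigl|\mathbb E[y\mid X]\bigr|^2-\|N\|_2^2\Bigr|\le\sqrt r\,\|N\|_2\,\|D-1\|_2.$$

*Proof.* (a) Reveal the pairs $(y_v,y'_v)$ in breadth-first order. Revealing $v$ changes only the conditional means of terms with $w\succeq v$. Such a term acquires mean $y_v^\top B^jRB'^jy'_v$, where $j=|w|-|v|$. The martingale increment is therefore a centered version of a variable bounded in absolute value by $r\|R\|\omega_v$. Apply Hoeffding's lemma to each increment.

(b) The posterior mean is $N/D$, so its second moment is $\int|N|^2/D\,dQ$. Now use
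$$|N|^2/D-|N|^2=|N|\,|N/D|\,(1-D),$$
the bound $|N/D|\le\sqrt r$, and Cauchy–Schwarz. ∎

**Proposition 1 (Expansion of the cost).** *Let $\overline{B^\ell}=M^{-1}\sum_mB_m^\ell$ and $\sigma_\ell^2=M^{-1}\sum_m\|B_m^\ell-\overline{B^\ell}\|_F^2$. Then*
$$\Bigl|\,r\Delta(L,s)-s\sum_{\ell=0}^Ld^\ell\sigma_\ell^2\Bigr|\le C\bigl(s^2\,\mathbb EV(T)\bigr)^{3/4},$$
*where $C$ depends only on $q$.*

*Proof.* The best shared predictor is the posterior mean under a uniformly random domain. Condition on $T$, let $G(T)$ be the second moment of this posterior mean, and put $u=s\sqrt{V(T)}$.

Let $Q$ be the law of pure noise on $T$. The likelihood ratios of Gaussian shifts by $\mu$ and $\mu'$ have inner product $e^{\langle\mu,\mu'\rangle}$ in $L^2(Q)$. Take two independent labelings with independently drawn domains, and set $\Omega=\sum_v\langle y_v,y'_v\rangle$. Then
$$\|N\|_2^2=\mathbb E\bigl[\langle y_o,y'_o\rangle e^{s\Omega}\bigr],\qquad\|D-1\|_2^2=\mathbb Ee^{s\Omega}-1.$$
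For every pair of domains, both $\Omega$ and $\langle y_o,y'_o\rangle$ have mean zero. The linear term of $\|N\|_2^2$ is
$$S(T)=s\,\mathbb E[\langle y_o,y'_o\rangle\Omega]=s\sum_{v\in T}\bigl\|\overline{B^{|v|}}\bigr\|_F^2\le rs\,\omega_o\le ru.$$

Suppose $u\le1$. By Lemma 1(a), the nonnegative variable $e^{s\Omega}-1-s\Omega$ has mean at most $Cu^2$. Hence $\|N\|_2^2=S(T)+O(u^2)$ and $\|D-1\|_2=O(u)$. Lemma 1(b) gives $|G(T)-S(T)|\le Cu^{3/2}$. For $u>1$ the same bound holds because $G(T)\le r$ and $S(T)\le ru$.

Averaging over $T$ and using Jensen's inequality,
$$\mathbb EG(T)=s\sum_{\ell\le L}d^\ell\bigl\|\overline{B^\ell}\bigr\|_F^2+O\bigl((s^2\mathbb EV)^{3/4}\bigr).$$
The same argument for a single domain gives this formula for $r\Gamma_{B_m}$, with $B_m^\ell$ in place of $\overline{B^\ell}$. Average over $m$ and subtract. ∎

The leading term is the disagreement among domains about how to weight a node at distance $\ell$. The error term limits how much of that disagreement any predictor can repair.

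Suppose $d\lambda^2>1$. Minkowski's inequality and the bound on $\mathbb EZ_j^2$ give $\mathbb E\omega_v^2\le C(d\lambda^2)^{2h}$ for a node at depth $L-h$. Hence
$$\mathbb EV(T)\le Cd^L\sum_{h=0}^L(d\lambda^4)^h\le C\Lambda^L,\qquad\Lambda=\max\{d,d^2\lambda^4\},\tag{4}$$
where the second inequality assumes $d\lambda^4\ne1$. The change of behavior in (4) is the Kesten–Stigum transition of the overlap $\Omega$, whose conditional means decay by $\lambda^2$ per edge.

**The threshold for conflict.** Let $\Delta^*(s)=\sup_L\Delta(L,s)$.

**Theorem 1 (Sharp threshold for model sharing).**

1. *If $d\lambda^4<1$, or if $d\lambda^4=1$ and the family is separated, then $\Delta^*(s)\to0$ as $s\to0$.*
2. *If $d\lambda^4>1$ and the family is separated, then $\liminf_{s\to0}\Delta^*(s)>0$.*
3. *For $q=2$ and the two domains $B=\pm\lambda$, with $\lambda\in(0,1)$ fixed,*
$$\lim_{d\to\infty}\limsup_{s\to0}\Delta^*(s)=1.$$

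Thus the conflict identified in [1] is intrinsic above the threshold, while a suitable architecture removes it below. In part 3, one domain is homophilous and the other is heterophilous. Each specialist is nearly perfect, yet every shared predictor of the same depth is nearly at chance on average.

**Transfer to unseen domains.** Define
$$a=s(d\lambda^2)^L,\qquad K^*=\frac p{s^2\Lambda^L}.$$

**Theorem 2 (Label complexity of transfer).** *Let $d\lambda^2>1$ and $d\lambda^4\ne1$. The following hold for all $s,L,p,K$.*

1. *Every learner has gain at most $CK/K^*$ on average over a uniformly random $U$, even if it knows $B$ and $s$.*
2. *If $a\ge1$ and $K\ge C(1+K^*)$, the prototype learner has gain at least $c$ for every $U$.*
3. *If $d\lambda^4<1$, $\varepsilon\in(0,1)$, and $K\ge C_\varepsilon(1+L+K^*)$, Algorithm 1 has gain at least $\Gamma_B(L,(1-\varepsilon)s)-\varepsilon$ for every $U$.*

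A specialist has gain at most $Ca$ by Lemma 2 in the appendix. By part 2 it has gain at least $c$ once $a\ge1$. Its natural depth is therefore $L_s=\lceil\log(1/s)/\log(d\lambda^2)\rceil$. With $\gamma=\log(1/(d\lambda^4))/\log(d\lambda^2)$, the two theorems give the following picture.

| Regime | Cost of sharing (separated families) | Labels for constant gain at depth $L_s$ |
|---|---|---|
| $\lambda^{-2}<d<\lambda^{-4}$ | tends to $0$ | $\Theta(1+ps^\gamma)$, with $\gamma>0$ |
| $d>\lambda^{-4}$ | bounded below | $\Theta(p)$ |

Below the threshold, the support neighborhoods contain enough unlabeled data to align up to $s^{-\gamma}$ attribute dimensions with a constant number of labels. Above it, the number of labels must grow linearly with the dimension, whatever the pre-training.

**Edge deletion.** Keeping each edge independently with probability $\rho$ replaces $d$ by $\rho d$ and leaves every $B_m$ unchanged. Theorem 1 and the specialist's gain at $a\ge1$ give the following.

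**Corollary 1.** *Let the family be separated, with $d\lambda^4>1$ and $\lambda<1$. After deletion, $\Delta^*(s)\to0$ if and only if $\rho\le1/(d\lambda^4)$. Throughout the nonempty range $1/(d\lambda^2)<\rho\le1/(d\lambda^4)$, every domain with $\|B_m\|=\lambda$ retains gain bounded away from zero at a suitable depth.*

For $d=30$ and $\lambda=0.7$, this range corresponds to deleting roughly 86% to 93% of the edges.

The corollary concerns the gap between shared and specialized models on the thinned graphs. Deletion cannot raise the optimal gain at a fixed depth. The corollary therefore does not by itself explain the improvement on intact targets reported in [1].

**Relative contexts remove the conflict.**

**Theorem 3 (One mean aggregator matches all specialists).** *Fix the multi-domain family, $L$, $s$, and $\varepsilon>0$, and let $k=\lceil1/(\varepsilon s)\rceil$. For all sufficiently large $t$, the context encoder satisfies, in every domain $m$,*
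$$\liminf_{n\to\infty}\Gamma^{(m)}\ge\Gamma_{B_m}(L,s)-3\varepsilon-qs.$$

The conflict in Theorem 1 occurs at depths where $s\asymp(d\lambda^2)^{-L}$. There $k=O(\lambda^{2L}d^L/\varepsilon)$, which for $\lambda<1$ is a vanishing fraction of the expected size of the raw neighborhood. The encoder escapes the lower bound because its contexts are selected from the whole graph.

## 6 Conclusion

We asked whether raw graph structure forces a shared model to do worse than specialists. For separated sparse block models with weak attributes, it does exactly when $d\lambda^4>1$. The same threshold changes the number of labels needed to transfer to a new domain.

The lower bounds concern models that read depth-$L$ neighborhoods. More depth or a whole-graph computation can evade them, as Theorem 3 shows for relative contexts. That theorem gives no bound on the required graph size, and whether ReCoG's one-hop cosine contexts have a similar guarantee remains open.

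## A Supplementary Proofs

We begin with a bound on the specialist and then prove the three theorems.

**Lemma 2 (Growth of the specialist's gain).** *If $\kappa>1$ and $d\|B\|^2\le\kappa$, then $\Gamma_B(L,s)\le C_\kappa s\kappa^L$.*

*Proof.* Let $G_h$ be the second-moment matrix of the depth-$h$ posterior mean, with $G_{-1}=0$, and put $g_h=\operatorname{tr}G_h$.

Under the reference law $Q$, the root has a pure-noise attribute and a Poisson$(d)$ number of independent subtrees, each drawn from its marginal law. Let $\mu_i$ be the posterior mean of the $i$th child's label given its own subtree. By Bayes' rule, the density given root label $y$ is
$$\ell_y=e^{\sqrt s\langle y,x_o\rangle-sr/2}\prod_i(1+y^\top B\mu_i).$$
Since $\mathbb E_Q\mu_i=0$, the Poisson generating function gives
$$\mathbb E_Q\,\ell_y\ell_{y'}=e^{y^\top Hy'},\qquad H=sI+dBG_{h-1}B.$$
Here $H\succeq0$ and $\operatorname{tr}H\le t_h:=rs+\kappa g_{h-1}$.

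If $t_h\le1$, Taylor expansion gives $\|N\|_2^2=\operatorname{tr}H+O(t_h^2)$ and $\|D-1\|_2^2=O(t_h^2)$. Lemma 1(b) then yields
$$g_h\le t_h(1+C\sqrt{t_h}).$$
This also holds for $t_h>1$, because $g_h\le r$.

Put $\beta=rs/(\kappa-1)$ and $b_h=g_h+\beta$. Then $b_{-1}=\beta$ and $b_h\le\kappa b_{h-1}(1+C\sqrt{\kappa b_{h-1}})$. If $\beta\kappa^{L+1}$ is below a sufficiently small constant, induction on $h\le L$ gives
$$b_h\le\beta\kappa^{h+1}\exp\Bigl(C\sum_{j=0}^h\sqrt{2\beta\kappa^{j+1}}\Bigr)\le2\beta\kappa^{h+1}.$$
Otherwise the lemma follows from $\Gamma_B\le1$. ∎

**Free sharing in Theorem 1(1).** Let $f_m$ be the specialist of domain $m$. Since it is a conditional mean, any predictor $f$ loses $\mathbb E_m|f-f_m|^2/r$ in that domain. All predictors used below are bounded, so convergence in probability is enough.

On a fixed finite tree, all likelihood ratios tend to $1$ in probability as $s\to0$. On the extinction event, therefore, every specialist's output tends to $0$ in probability under every domain, uniformly in $L$. This settles $d\le1$. For $d>1$ it lets us restrict attention to survival, and in that case $\lambda<1$.

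Take any sequence $s\to0$ with depths $L=L(s)$. Pass to a subsequence along which $\tau=sd^{L/2}$ converges to some $\tau_\infty\in[0,\infty]$.

If $\tau_\infty=0$, Lemma 2 with $\kappa=\sqrt d$ shows that all gains vanish, so $f=0$ suffices. Otherwise $L\to\infty$. If $0<\tau_\infty<\infty$, Lemma 2 with $\max\{1,d\|B_m\|^2\}<\kappa<\sqrt d$ shows that
$$\Gamma_{B_m}(L,s)\to0\quad\text{whenever }d\|B_m\|^4<1.\tag{5}$$
Two cases remain. Either $\tau_\infty=\infty$, or $0<\tau_\infty<\infty$ and $d\lambda^4=1$. For both, we analyze $R_j$ with $j$ fixed and true domain $B$.

*Counting pairs.* Each pair in $\mathcal P_j$ has its last common ancestor $u$ at depth $h=L-1-j$. Let $n_u$ be the number of pairs with ancestor $u$. Given the first $h$ generations, the $n_u$ are i.i.d., with mean $d^{2j+1}$ and a finite variance independent of $L$. Thus, on survival,
$$|\mathcal P_j|=(1+o_P(1))\,Wd^{L+j},\qquad\sum_un_u^2=O_P(d^L).$$
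Substituting $x=\sqrt sy+\xi$ splits $R_j$ into a label term, two cross terms, and a noise term.

*The label term* is $|\mathcal P_j|^{-1}\sum y_vy_w^\top$. Given $T$, its mean is $B^{2j+1}$. Summands with distinct ancestors $u,u'$ are independent given $y_u,y_{u'}$. Their conditional means are bounded functions of $y_u$ and $y_{u'}$ respectively. Every function of a label is affine in its vector encoding, so their entrywise covariances are $O(\lambda^{\operatorname{dist}(u,u')})$. This bound is trivial for $u=u'$. By (1),
$$\mathbb E\sum_{u,u'}n_un_{u'}\lambda^{\operatorname{dist}(u,u')}\le C_j\sum_{i=0}^hd^{h+i}\lambda^{2i}=o(d^{2L}).$$
Hence the label term is $B^{2j+1}+o_P(1)$.

*The cross terms* have conditional second moment at most
$$\frac{C\sum_un_u^2}{s|\mathcal P_j|^2}=O_P\Bigl(\frac1{sd^L}\Bigr).$$
This tends to zero because $sd^L=\tau d^{L/2}\to\infty$.

*The noise term* is $\Xi_j=(s|\mathcal P_j|)^{-1}\sum\xi_v\xi_w^\top$. Given $T$, the summands for distinct pairs are centered and orthogonal, also across different $j$. We conclude that
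$$R_j=B^{2j+1}+\Xi_j+o_P(1),\qquad\mathbb E\bigl[\|\Xi_j\|_F^2\mid T\bigr]=\frac{(1+o_P(1))\,r^2}{\tau^2Wd^j}.\tag{6}$$

If $\tau_\infty=\infty$, then $R_0\to B$ in probability on survival. The edge router selects the correct specialist with probability tending to one.

In the critical case $\lambda^{-4j}=d^j$. By (6), the noise in $\widehat J_t$ has conditional second moment
$$\frac{(1+o_P(1))\,r^2}{t\lambda^2\tau^2W}.$$
Also $t^{-1}\sum_{j<t}(B_m/\lambda)^{2j+1}\to J_m$ as $t\to\infty$. For large fixed $t$, Chebyshev's inequality bounds the limiting probability of surviving and selecting a wrong value of $J$ by
$$\mathbb E\bigl[\mathbf 1_{W>0}\min\{1,C/(t\tau_\infty^2W)\}\bigr].$$
This tends to $0$ as $t\to\infty$. A nonzero $J_m$ identifies its domain, by separation. If $J_m=0$, the output $0$ is asymptotically optimal by (5).

Thus every sequence has a subsequence along which $\Delta(L(s),s)\to0$, which proves the claim. ∎

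**Conflict in Theorem 1(2).** At least one $J_m$ is nonzero, so separation implies that the $J_m$ are not all equal. Hence $\sigma_\ell^2\ge c\lambda^{2\ell}$ for all large odd $\ell$. One of $L-1$ and $L$ is odd, and $s^2\Lambda^L=a^2$. Proposition 1 and (4) therefore give, for large $L$,
$$\Delta(L,s)\ge ca-Ca^{3/2}.$$
Choose $a_0>0$ with $C\sqrt{a_0}\le c/2$. For each small $s$, choose $L$ with $a_0/(d\lambda^2)<a\le a_0$. Then $\Delta(L,s)\ge ca_0/(2d\lambda^2)$. ∎

**Total conflict in Theorem 1(3).** Put $\theta=d\lambda^2$, and assume $d\lambda^4\ge2$, so that the constants in (4) are absolute. Fix $a>0$, take large odd $L$, and set $s=a\theta^{-L}$.

By (1), the summary $\bar x$ satisfies $(\mathbb E\bar xy_o)^2=a$ and $\mathbb E\bar x^2=1+s\sum_{i\le L}\theta^i$. Its best multiple shows that each specialist has gain at least
$$\frac a{1+a\theta/(\theta-1)}.\tag{7}$$

Under a uniformly random domain we may write $y_v=\zeta^{|v|}\tilde y_v$. Here $\zeta$ is a uniform sign and $\tilde y$ has operator $+\lambda$. Consider the modified model in which attributes at even depths are pure noise. The map $(\zeta,\tilde y)\mapsto(-\zeta,-\tilde y)$ preserves its observations and flips $y_o$. Every predictor therefore has gain at most $0$ in the modified model.

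Condition on $(T,\zeta,y_o)$. Let $\ell$ and $\ell^\circ$ be the densities of the original and modified attributes relative to pure noise. Take two independent copies of $\tilde y$ with this root label, and split their overlap by parity of depth. The Gaussian inner-product formula gives
$$\|\ell-\ell^\circ\|_2^2=\mathbb E\bigl[e^{s\Omega_{\rm odd}}(e^{s\Omega_{\rm even}}-1)\bigr].$$

Put $u=s\sqrt{V(T_L)}$ and $u'=s\sqrt{V(T_{L-1})}$. All even-depth nodes lie in $T_{L-1}$, so the means of $s\Omega_{\rm odd}$ and $s\Omega_{\rm even}$ lie in $[0,u]$ and $[0,u']$ respectively. In particular $\mathbb Ee^{s\Omega_{\rm even}}\ge1$. Cauchy–Schwarz and Lemma 1(a) give
$$\|\ell-\ell^\circ\|_2^4\le e^{2u+2u^2}\bigl(e^{2u'+2u'^2}-1\bigr).$$

By (4), $\mathbb Eu^2\le Ca^2$ and $\mathbb Eu'^2\le Ca^2/\theta^2$. Conditional total variation is at most $\min\{1,\|\ell-\ell^\circ\|_2\}$. The total variation distance between the two models therefore tends to $0$ as $d\to\infty$, uniformly in $L$.

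The optimal shared predictor is bounded, so its gain also tends to $0$. By (7),
$$\liminf_{d\to\infty}\limsup_{s\to0}\Delta^*(s)\ge\frac a{1+a}.$$
Let $a\to\infty$ and note that $\Delta^*\le1$. ∎

**Lower bound in Theorem 2(1).** Draw a uniform $U$ and then $2K$ neighborhoods. Let $\mathcal T$ denote their trees $T_i$ and root labels $y_i$, and let $X_i$ be their attributes. Put
$$\mathcal V=\sum_{i\le2K}V(T_i),\qquad\mathcal E=\{4r^4s^2\mathcal V\le p\}.$$
By (4) and Markov's inequality, $\Pr(\mathcal E^c)\le CK/K^*$.

*Total divergence.* Given $\mathcal T$, let $\ell$ be the density of $(X_1,\dots,X_{2K})$ relative to pure noise. Let $U'$ be an independent copy of $U$ and put $R=U^\top U'$. The Gaussian inner-product formula and Lemma 1(a), applied to each tree, give
$$\|\ell\|_2^2\le\mathbb E_R\exp\bigl(\langle R,H\rangle+w\|R\|_F^2\bigr),$$
where
$$H=s\sum_i\sum_{v\in T_i}B^{|v|}y_iy_i^\top B^{|v|},\qquad w=r^2s^2\mathcal V/2.$$
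Writing $o_i$ for the root of $T_i$, we have $\|H\|_F\le rs\sum_i\omega_{o_i}\le rs\sqrt{2K\mathcal V}$.

Each entry of $R$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^p$. It is symmetric, and its even moments are at most those of $N(0,1/p)$. Apply Hölder's inequality to the $2r^2$ factors $e^{H_{ij}R_{ij}}$ and $e^{wR_{ij}^2}$. On $\mathcal E$ this gives
$$\|\ell\|_2^2\le e^{r^2\|H\|_F^2/p}(1-4r^2w/p)^{-1/4}\le e^{CKs^2\mathcal V/p}.$$
By Jensen's inequality, the Kullback–Leibler divergence from pure noise is at most $CKs^2\mathcal V/p$ on $\mathcal E$.

*Divergence of the query.* Let $Q_i$ be pure noise on $T_i$, and define
$$\delta_i=\mathbb E\Bigl[\mathbf 1_{\mathcal E}\,\mathrm{KL}\bigl(\operatorname{law}(X_i\mid X_1,\dots,X_{i-1},\mathcal T)\,\big\|\,Q_i\bigr)\Bigr].$$
The chain rule and (4) give $\sum_{i\le2K}\delta_i\le CK^2/K^*$.

By convexity, dropping $X_1$ from the conditioning in $\delta_{i+1}$ cannot increase it. The result equals $\delta_i$, because the neighborhoods are exchangeable and $\mathcal E$ is symmetric. Thus $\delta_i$ is nondecreasing, and
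$$\delta_{K+1}\le CK/K^*.$$

*From divergence to gain.* Use the first $K$ neighborhoods as the support and the next as the query. Let $f$ be the learner's output and put $\psi=2\langle f,y_{K+1}\rangle-|f|^2$. The gain is $\mathbb E\psi/r$, and $\psi\le r$.

If $X_{K+1}$ is replaced by pure noise, then $y_{K+1}$ is uniform and independent of $f$ given the trees. In that model Hoeffding's lemma gives $\mathbb E[e^{\psi/(2r)}\mid\text{trees}]\le1$. Apply the inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|\tilde P)+\log\mathbb E_{\tilde P}e^\varphi$ conditionally on the trees. It yields $\mathbb E[\mathbf 1_{\mathcal E}\psi]\le2r\delta_{K+1}$. The gain is therefore at most
$$2\delta_{K+1}+\Pr(\mathcal E^c)\le CK/K^*.\qquad∎$$

**The subspace estimate.** We show that for every $\delta\in(0,1)$,
$$K\ge C_\delta\Bigl(1+\frac p{s^2d^L}\Bigr)\quad\Longrightarrow\quad\Pr\bigl[\sigma_{\min}(\widehat U^\top U)^2\ge1-\delta\bigr]\ge1-\delta.\tag{8}$$

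In Algorithm 1, write $X=\sqrt sYU^\top+\Xi$. Let $\nu$ be its number of rows and $\bar\nu=\mathbb E\nu=\lfloor K/2\rfloor d^L$. Then $\widehat U$ consists of top eigenvectors of $(X^\top X-\nu I)/(s\bar\nu)=UU^\top+E$, where
$$s\bar\nu E=sU(Y^\top Y-\bar\nu I)U^\top+\sqrt s\,(UY^\top\Xi+\Xi^\top YU^\top)+(\Xi^\top\Xi-\nu I).$$

We bound the three terms in turn.

- The trees are independent, $\mathbb EY^\top Y=\bar\nu I$, and $\mathbb EZ_L^2\le Cd^{2L}$. Hence $\mathbb E\|Y^\top Y-\bar\nu I\|\le C\bar\nu/\sqrt K$.
- Direct computation gives $\mathbb E\|Y^\top\Xi\|_F^2=r\bar\nu p$.
- A standard Gaussian $\nu\times p$ matrix satisfies $\mathbb E\|\Xi^\top\Xi-\nu I\|\le C(\sqrt{\nu p}+p)$ [26].

Since $s\le1$, these bounds give
$$\mathbb E\|E\|\le C\Bigl(K^{-1/2}+\sqrt{\frac p{s^2\bar\nu}}+\frac p{s^2\bar\nu}\Bigr).$$
The Davis–Kahan theorem [27] gives $1-\sigma_{\min}(\widehat U^\top U)^2\le4r\|E\|^2$. Markov's inequality proves (8). ∎

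**Upper bound in Theorem 2(2).** Consider attributes $\sqrt sAy+\xi$ in $\mathbb R^{p'}$ with $\|A\|\le1$. By (1),
$$F:=\mathbb E\,y_o\bar x^\top=\sqrt s\,d^{L/2}B^LA^\top,\qquad\Sigma:=\mathbb E\,\bar x\bar x^\top=I+sA\Bigl(\sum_{i=0}^Ld^iB^{2i}\Bigr)A^\top.$$
Thus $\sigma_{\min}(A)^2a\le\|F\|_F^2\le ra$. For $a\ge1$ we also have $\|\Sigma\|\le Ca$ and $\operatorname{tr}\Sigma^2\le p'+Ca^2$.

The score (2) satisfies
$$\mathbb E\langle g,y_0\rangle=\|F\|_F^2,\qquad\mathbb E|g|^2\le\|F\|_F^2\|\Sigma\|+\frac rK\operatorname{tr}\Sigma^2\le C\Bigl(a^2+\frac{p'}K\Bigr).$$
For $t>0$, the output $tg/a$ therefore has gain at least
$$\frac{2t}r\,\sigma_{\min}(A)^2-Ct^2\Bigl(1+\frac{p'}{Ka^2}\Bigr).$$

If $d\lambda^4>1$, take $A=U$ and $p'=p$, and note that $K^*=p/a^2$. If $d\lambda^4<1$, condition on $\widehat U$ and take $A=\widehat U^\top U$ and $p'=r$. In that case (8) gives $\mathbb E\sigma_{\min}(A)^2\ge1/4$. In both cases a small constant $t$ gives gain at least $c$. ∎

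**Matching the specialist in Theorem 2(3).** Condition on $\widehat U$. The remaining neighborhoods are independent, with projected attributes $N(Ay,I)$ for $A=\sqrt s\,\widehat U^\top U\in[-1,1]^{r\times r}$. By (8), $A^\top A\succeq(1-\varepsilon)sI$ with probability at least $1-\varepsilon/12$.

On that event $S=\sqrt{(1-\varepsilon)s}\,A^{-1}$ is a contraction. Multiplying an attribute by $S$ and adding independent $N(0,I-SS^\top)$ noise produces a standard attribute of strength $(1-\varepsilon)s$. The optimal gain of the projected model is therefore at least $\Gamma_B(L,(1-\varepsilon)s)$.

Some net point is within $\eta$ of $(P,A)$. Coupling labels and attributes node by node bounds the total variation distance between the two models by $C\eta\,\mathbb E|T|$. All posterior means lie in the convex hull of the labels, where $|y-f|^2/r\le4$. For a small enough constant in $\eta$, the specialist of this net point is thus within $\varepsilon/3$ of optimal.

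The net can be chosen with at most $(C/\eta)^{2q^2}$ points, so its log-cardinality is at most $C'_\varepsilon(1+L)$. By Hoeffding's inequality and a union bound, step 4 loses at most $\varepsilon/3$ in expectation. The exceptional event in (8) costs at most $4\varepsilon/12$. Summing the three losses proves the claim. ∎

**Context bound in Theorem 3.** Fix a domain. Let $\mu$ be the specialist's output and $\mu^\circ$ the posterior mean when the root attribute is hidden. Let $\pi,\pi^\circ$ be the corresponding class posteriors, so that $|\mu-\mu^\circ|^2=q|\pi-\pi^\circ|^2$. Pinsker's inequality gives
$$\mathbb E|\mu-\mu^\circ|^2\le2q\,I(y_o;x_o\mid\text{all other observations})\le qrs.$$
The last step compares $x_o$ with pure noise, from which each class-conditional law has divergence $rs/2$. Hiding the root attribute therefore costs at most $qs$ in gain.

The summaries $\phi_t$ take finitely many values and refine as $t$ grows. Together they determine the neighborhood without its root attribute, up to isomorphism. By martingale convergence, $\mu_t=\mathbb E[y_o\mid\phi_t]$ tends to $\mu^\circ$ in $L^2$. For large $t$, replacing $\mu^\circ$ by $\mu_t$ costs at most $\varepsilon$ in each of the $M$ domains.

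Fix such a $t$ and let $n\to\infty$. The neighborhoods of two random nodes are asymptotically independent. Hence the empirical distribution of $(\phi_t(j),x_j)$ converges weakly in probability to its law on the tree. It follows that, given the label and summary of a random node, its $k$ context attributes converge in law to independent draws from $\operatorname{law}(x_o\mid\phi_t)$.

The root noise is independent of $\phi_t$. These draws therefore have mean $\sqrt s\,\mu_t$ and total variance at most $r(1+s)$. In the limiting model, (3) has mean squared error at most
$$\mathbb E|y_o-\mu_t|^2+\frac{r(1+s)}{ks}\le\mathbb E|y_o-\mu_t|^2+2r\varepsilon.$$
Projection onto the convex hull cannot increase the error. It also makes the loss bounded and continuous, so the gain on the finite graph converges to the limiting gain. The total loss is at most $qs+\varepsilon+2\varepsilon$. ∎
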